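\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{The}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hyp}[1]{\mathbf{H}_{#1}}

\title{Optimal bootstrap inference for linear regression between variables that are never jointly observed: beyond the rank condition}
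\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many experiments, the response and the covariates of a linear regression are measured on different units, which share only a group label. Arsenteva, Benadjaoud and Cardot proved asymptotic normality and bootstrap consistency for two estimators in this setting, under a rank condition that requires at least $d+1$ groups for $d$ covariates. We replace it by a condition that is necessary and sufficient for locally uniform $\sqrt n$-estimation whatever the law of the noise. For nonzero slopes, it holds generically with two groups in every dimension. Assuming only second moments, we construct an asymptotically Gaussian estimator and stratified bootstrap intervals that are valid uniformly on compact sets of laws. Under a mild condition on the covariates, we show that its asymptotic variance is the exact local minimax bound, for every noise law with finite variance. This variance never exceeds that of the optimally weighted moment estimator or of the optimal transport estimator, and it can be smaller by an arbitrarily large factor.
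\end{abstract}

\section{Introduction}

Many measurements made in in vivo experiments are destructive. An animal used to measure gene expression cannot also be used to grade a lesion, so the two biomarkers come from separate cohorts. What the cohorts have in common is a categorical variable, such as the treatment or the time elapsed since irradiation. Designs of this kind usually have few groups and few animals. It is therefore important to know how many regression coefficients they can determine, and with what precision.

\citet{ABC} studied this problem for a linear model whose coefficients are common to all groups and whose noise is independent of the covariates and of the group. They considered a regression on the group means and an optimal transport estimator that also uses the group variances. They showed that both are asymptotically Gaussian and that a stratified bootstrap is consistent. Their results assume that the matrix of group means has full rank, so that an experiment with four groups can handle at most three genes. They do not address optimality.

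The regression on group means is a two-sample instrumental variable estimator \citep{AK}. Optimal weights for such estimators were studied by \citet{Zhao}, and in general form by \citet{KGW} and \citet{Schur}. The last authors also treat a growing number of groups, and relax the rank condition when the coefficients are sparse. These methods, like the doubly robust approach of \citet{Evans}, rest on restrictions on conditional means or covariances. They make no use of the independence of the noise.

Whole distributions are used in unlinked regression. \citet{CS} combine deconvolution with contextual variables to estimate a monotone link, and \citet{AB} estimate a linear model from a single group. Both rely on knowledge of the noise law, and even then identification from a single group is delicate \citep{BSS}. With paired observations, independence restrictions are known to improve identification \citep{Saeng} and precision \citep{Poirier}. The corresponding procedures require individual residuals, which are unavailable here.

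In this work we keep the model of \citet{ABC}, with an unknown noise law, and strengthen their main result in three ways. First, we find the exact condition that replaces the rank condition, and show that two groups generically satisfy it (Propositions~\ref{prop:generic} and~\ref{prop:nec}). Second, we determine the local asymptotic minimax variance and construct an estimator that attains it (Theorems~\ref{th:clt} and~\ref{th:opt}). Third, we obtain bootstrap intervals for this estimator whose coverage is uniform on compact sets of laws, including laws at which it converges faster than $n^{-1/2}$ (Theorem~\ref{th:boot}).

Several ingredients are borrowed. We eliminate the noise through the cross relation of blind channel identification \citep{Xu}; a similar cancellation of characteristic functions appears in \citet{BS}. Estimation from a continuum of equations follows \citet{FM}, and the ridge weighting follows \citet{CF}. Optimality is understood in the local minimax sense used by \citet{Cham}. The main new step is the lower bound, which shows that the cross relations contain all the first-order information on the slopes, although the noise law is only observed through a convolution. All proofs are in the Appendix.

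\section{Identification approaches}

Let $Y$ be a real response, $X$ a vector of $d$ covariates and $G\in\{1,\dots,K\}$ a group label, with $K\ge2$. The model is
\begin{equation}\label{model}
Y=\beta_0+b^\top X+\epsilon,\qquad \epsilon\text{ independent of }(X,G),
\end{equation}
and the parameter of interest is $\beta=(\beta_0,b)\in\R^{d+1}$. Let $P_k$ and $Q_k$ be the laws of $X$ and $Y$ given $G=k$, and let $F$ be the law of $\epsilon$. Only the $P_k$ and the $Q_k$ are accessible. We write $\E_k$ for expectation given $G=k$.

Let $\M$ be the set of all $\theta=(\beta,P_1,\dots,P_K,F)$ such that the $P_k$ have finite second moments and $F$ is centered, with variance $\sigma_\epsilon^2\in(0,\infty)$. No density is required. With $W_2$ the Wasserstein distance of order 2, we put
\[
\dist(\theta,\theta')=|\beta-\beta'|+\sum_kW_2(P_k,P_k')+W_2(F,F').
\]

\subsection{Moment approach}

The group means satisfy $\mu_Y^k=\beta_0+b^\top\mu_X^k$. These equations determine $\beta$ exactly when the hypothesis of \citet{ABC} holds:
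\begin{itemize}
\item[$\Hyp1$] The vectors $(1,\mu_X^k)$, $k=1,\dots,K$, span $\R^{d+1}$.
\end{itemize}

\subsection{Characteristic function approach}

Let $\varphi_k$, $\psi_k$ and $\psi_0$ be the characteristic functions of $P_k$, $Q_k$ and $\beta_0+\epsilon$. Since $\psi_k(t)=\psi_0(t)\varphi_k(tb)$, we have the cross relations
\begin{equation}\label{cross}
\psi_k(t)\varphi_l(tb)=\psi_l(t)\varphi_k(tb),\qquad t\in\R,\quad 1\le k,l\le K,
\end{equation}
from which the noise has disappeared. The functions $L_k=\log(\varphi_k/\varphi_1)$ are well defined near the origin, and our hypothesis is the following.
\begin{itemize}
\item[$\Hyp2$] (a) If $a\in\R^d$ and $L_k(ta)=L_k(tb)$ for all $k$ and all $t$ near $0$, then $a=b$.\\
(b) If $w\in\R^d$ and $w^\top\nabla L_k(tb)=0$ for all $k$ and all $t$ near $0$, then $w=0$.
\end{itemize}
By \eqref{cross}, part (a) identifies $b$, and the means then identify $\beta_0$. Since $\nabla L_k(0)=i(\mu_X^k-\mu_X^1)$, hypothesis $\Hyp1$ implies $\Hyp2$, and the two are equivalent when $b=0$. For other slopes $\Hyp2$ is much weaker.

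\begin{Prop}\label{prop:generic}
Let $d\ge1$, and suppose that $P_1$ and $P_2$ have finite moments of order $2d$. If the vector of their moments of orders $1,\dots,2d$ lies outside a Lebesgue null set that depends only on $d$, then $\Hyp2$ holds for every $b\ne0$.
\end{Prop}

The possible moment vectors form a convex set with nonempty interior, so the excluded laws are indeed exceptional. For an explicit example, take $K=2$ and independent Poisson covariates whose intensities change between the groups by distinct nonzero amounts $r_1,\dots,r_d$. Then $L_2(ta)=\sum_jr_j(e^{ita_j}-1)$. By linear independence of exponentials, $\Hyp2$ holds whenever $b_1,\dots,b_d$ are distinct.

\section{Sampled data and estimators}

We observe $2K$ independent i.i.d.\ samples, indexed by $s=(X,k)$ or $s=(Y,k)$. Sample $s$ has law $R_s$, equal to $P_k$ or $Q_k$, empirical law $\wh R_s$ and size $n_s$. We suppose that $K$ is fixed and that $n_s/n\to\lambda_s\in(0,\infty)$ as $n\to\infty$.

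\subsection{Estimating equations}

Let $\pi$ be the standard Gaussian law on $\R$. Let $\HH$ be the real Hilbert space of all $u=(u_0,(u_{kl})_{k<l})$, with $u_0\in\R$ and complex valued $u_{kl}\in L^2(\pi)$, with inner product
\[
\ip{u}{u'}=u_0u_0'+\re\sum_{k<l}\int\overline{u_{kl}}\,u'_{kl}\,d\pi .
\]
We set $u_{lk}=-u_{kl}$ and $u_{kk}=0$. For $\gamma=(\gamma_0,a)\in\R^{d+1}$, define $g(\gamma)\in\HH$ by
\[
g(\gamma)_0=\frac1K\sum_k(\mu_Y^k-a^\top\mu_X^k)-\gamma_0,\qquad
g(\gamma)_{kl}(t)=\psi_k(t)\varphi_l(ta)-\psi_l(t)\varphi_k(ta).
\]
The derivative $D:\R^{d+1}\to\HH$ of $g$ at $\beta$ is given, for $v=(v_0,w)$, by
\[
(Dv)_0=-v_0-\frac1K\sum_kw^\top\mu_X^k,\qquad
(Dv)_{kl}(t)=t\,w^\top\big[\psi_k(t)\nabla\varphi_l(tb)-\psi_l(t)\nabla\varphi_k(tb)\big].
\]
Because $\psi_0$ does not vanish near $0$, $\Hyp2$ implies that $\beta$ is the only zero of $g$ and that $D$ is injective. The adjoint $D^*$ satisfies $(D^*u)_0=-u_0$.

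Up to constants, the influence functions of $\ip{u}{g(\beta)}$ in the $2K$ samples are
\begin{align}
h^u_{Y,k}(y)&=\frac{u_0y}K+\re\sum_l\int\overline{u_{kl}(t)}\,\varphi_l(tb)\,e^{ity}\,d\pi(t),\label{hY}\\
h^u_{X,k}(x)&=-\frac{u_0b^\top x}K-\re\sum_l\int\overline{u_{kl}(t)}\,\psi_l(t)\,e^{itb^\top x}\,d\pi(t).\label{hX}
\end{align}
They define a bounded, symmetric, nonnegative operator $\Sigma$ on $\HH$ through
\begin{equation}\label{Sigma}
\ip{u}{\Sigma u}=\sum_s\lambda_s^{-1}\Var_{R_s}(h_s^u).
\end{equation}

\subsection{A two-step estimator}

Let $\wh g$ be the function $g$ computed from the empirical laws. The preliminary estimator $\wt\beta$ is a measurable minimizer over $\R^{d+1}$ of
\begin{equation}\label{prelim}
\|\wh g(\gamma)\|+n^{-1/2}|\gamma|.
\end{equation}
The penalty removes the need for a compact parameter set. Let $\wh D$ be the derivative of $\wh g$ at $\wt\beta$. Let $\wh\Sigma$ be obtained from \eqref{hY}--\eqref{Sigma} by substituting $\wh R_s$, $\wt\beta$ and $n_s/n$ for $R_s$, $\beta$ and $\lambda_s$. Choose $\rho_n>0$ with
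\[
\rho_n\to0,\qquad n\rho_n^4\to\infty,
\]
for instance $\rho_n=n^{-1/5}$. Our estimator is
\begin{equation}\label{est}
\wh\beta=\wt\beta-\big(\wh D^*(\wh\Sigma+\rho_n)^{-1}\wh D\big)^{-1}\wh D^*(\wh\Sigma+\rho_n)^{-1}\wh g(\wt\beta),
\end{equation}
with $\wh\beta=\wt\beta$ if $\wh D$ is not injective. Since $\wh\Sigma$ has finite rank, this second step is a matrix computation.

\section{Asymptotic distribution and optimality}

Under $\Hyp2$, the matrices $(D^*(\Sigma+\rho)^{-1}D)^{-1}$ decrease, as $\rho\downarrow0$, to a nonnegative matrix $V$. It is characterized by
\begin{equation}\label{V}
c^\top Vc=\inf\{\ip{u}{\Sigma u}:\ D^*u=c\},\qquad c\in\R^{d+1}.
\end{equation}

\begin{The}\label{th:clt}
If $\theta\in\M$ satisfies $\Hyp2$, then $\sqrt n(\wh\beta-\beta)\rightsquigarrow\N(0,V)$.
\end{The}

To compare $V$ with earlier results, let $m(\gamma)$ be the vector with entries $\mu_Y^k-\gamma_0-a^\top\mu_X^k$. When $X$ and $Y$ have finite fourth moments, we append to it the differences between groups of $\Var(Y\mid G=k)-\Var(a^\top X\mid G=k)$. Let $\wh m$ be its empirical version.

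\begin{Prop}\label{prop:comp}
Assume $\Hyp2$. Suppose that $\check\beta-\beta=-A\,\wh m(\beta)+o_P(n^{-1/2})$, where $A$ is a left inverse of the Jacobian of $m$ at $\beta$. Then the asymptotic covariance matrix of $\sqrt n(\check\beta-\beta)$ is at least $V$.
\end{Prop}

This covers the moment estimators of \citet{ABC} with any weights, and the optimally weighted estimators of \citet{KGW} and \citet{Schur} with group indicators as instruments. Under fourth moments it also covers the optimal transport estimator. The latter is a least squares fit of the group means and standard deviations, and fitting $\sigma_\epsilon^2$ leaves only differences of the variance equations in its linearization.

Our main result extends the comparison to all estimators. It uses one more hypothesis, which involves only the covariates and the slope.
\begin{itemize}
\item[$\Hyp3$] Either $\E_k\exp(t_0|b^\top X|)<\infty$ for some $t_0>0$ and all $k$, or the $K$ functions $t\mapsto\varphi_k(tb)$ have no common real zero.
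\end{itemize}
Bounded, Gaussian, Poisson and gamma covariates all satisfy the first alternative. By a \emph{loss} we mean a bounded, continuous, even function $\ell\ge0$ that is nondecreasing on $[0,\infty)$. For an estimator $T_n$ of $c^\top\beta$, put
\[
\mathcal R_n(T_n,\delta)=\sup_{\theta'\in\M,\ \dist(\theta',\theta)<\delta}\E_{\theta'}\,\ell\big(\sqrt n(T_n-c^\top\beta')\big).
\]

\begin{The}\label{th:opt}
Let $\theta\in\M$ satisfy $\Hyp2$, let $c\in\R^{d+1}$, let $\ell$ be a loss and let $Z\sim\N(0,c^\top Vc)$.
\begin{enumerate}
\item[(i)] $\lim_{\delta\to0}\limsup_n\mathcal R_n(c^\top\wh\beta,\delta)\le\E\,\ell(Z)$.
\item[(ii)] If $\Hyp3$ also holds, then $\liminf_n\mathcal R_n(T_n,\delta)\ge\E\,\ell(Z)$ for every $\delta>0$ and every sequence of estimators $T_n$.
\end{enumerate}
\end{The}

\begin{Rem}\label{rem:classical}
In Theorem~\ref{th:opt}, the neighborhood shrinks after $n$ has tended to infinity. For regular noise with polynomial tails, $V$ is also the usual semiparametric bound, defined by submodels passing through $\theta$ itself. More precisely, this holds under $\Hyp2$ and the second alternative in $\Hyp3$ if, for some $p>3$, the $P_k$ have moments of order $p$ and $F$ has a density $f(y)\asymp(1+|y|)^{-p}$ with finite Fisher information. Student noise is an example.
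\end{Rem}

Hypothesis $\Hyp2$ cannot be weakened without restricting the noise.

\begin{Prop}\label{prop:nec}
Fix $\beta$ and laws $P_1,\dots,P_K$ with finite second moments.
\begin{enumerate}
\item[(i)] If $\Hyp2$(a) fails, there is a noise law for which $b$ is not identified in $\M$.
\item[(ii)] If $\Hyp2$(b) fails, there are a noise law and a vector $c$ such that, for all $\delta,C>0$ and all estimators $T_n$,
\[
\sup_{\theta'\in\M,\ \dist(\theta',\theta)<\delta}\PP_{\theta'}\big(\sqrt n\,|T_n-c^\top\beta'|>C\big)\to1 .
\]
\end{enumerate}
\end{Prop}

\section{The particular case of simple linear regression}

The gain can be quantified when $d=1$, all $\lambda_s$ equal $1$, and the groups differ by a shift. Let $P_k$ be the law of $X^\circ+\mu_k$, where $X^\circ$ is centered with variance $\sigma_X^2$. Let $Y^\circ=\beta_0+bX^\circ+\epsilon$, with variance $\sigma_Y^2$, and put $S_\mu=\sum_k(\mu_k-\bar\mu)^2$, where $\bar\mu$ is the average of the $\mu_k$.

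Equal weights are then optimal for the moment estimator, and Lemma 5.1 of \citet{ABC} gives the variance $(\sigma_Y^2+b^2\sigma_X^2)/S_\mu$ for its slope. The optimal transport estimator does no better to first order. Indeed, the derivative in $b$ of its variance equations is the same in all groups, and is absorbed by the fit of $\sigma_\epsilon^2$.

Let $C_b^1$ be the set of bounded functions with bounded continuous derivative. The Fisher information for location of $Y^\circ$ is $J=\sup_{h\in C_b^1}(\E h'(Y^\circ))^2/\Var h(Y^\circ)\in(0,\infty]$; see \citet[Chapter 4]{Huber}.

\begin{Lem}\label{lem:d1}
Suppose that $S_\mu>0$ and that the characteristic function of $bX^\circ$ has no real zero. Then the slope entry of $V$ is $N_*/S_\mu$, where
\[
N_*=\inf_{h\in C_b^1,\ \E h'(Y^\circ)\neq0}\frac{\Var h(Y^\circ)+\Var\E[h(Y^\circ)\mid X^\circ]}{(\E h'(Y^\circ))^2},
\qquad \frac1J\le N_*\le\frac2J .
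\]
If $X^\circ$ and $\epsilon$ are Gaussian, then $N_*=\sigma_Y^2+b^2\sigma_X^2$.
\end{Lem}

The moment estimator corresponds to $h(y)=y$, and it is optimal in the Gaussian shift design. Suppose instead that $bX^\circ$ and $\epsilon$ are centered gamma variables with a common scale and shapes adding up to $p$. For $p>2$ we have $J\sigma_Y^2=p/(p-2)$, so the ratio of our variance to that of the moment estimator is at most $2(p-2)/p$, which tends to $0$ as $p\downarrow2$. For $p\le2$ we have $J=\infty$, and our slope estimator has error $o_P(n^{-1/2})$.

\section{Bootstrapping for confidence intervals}

We use the stratified bootstrap of \citet{ABC}. Each of the $2K$ samples is resampled with replacement, independently of the others, and $\beta^*$ is computed from the resampled data by \eqref{prelim} and \eqref{est}. Fix $c\in\R^{d+1}$ and $\alpha\in(0,1)$. Let $q^*_x$ be the conditional quantile of order $x$ of $c^\top\beta^*$, and let $z_x$ be the standard Gaussian quantile. Since $V$ may be singular, we widen the percentile interval slightly:
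\[
\mathcal I_n=\Big[q^*_{\alpha/2}-\sqrt{\rho_n/n},\ \ q^*_{1-\alpha/2}+\sqrt{\rho_n/n}\Big].
\]

\begin{The}\label{th:boot}
\begin{enumerate}
\item[(i)] Let $\theta\in\M$ satisfy $\Hyp2$. In probability, the conditional law of $\sqrt n\,c^\top(\beta^*-\wh\beta)$ converges weakly to $\N(0,c^\top Vc)$, and $\sqrt n$ times the length of $\mathcal I_n$ converges to $2z_{1-\alpha/2}(c^\top Vc)^{1/2}$. If $c^\top Vc>0$, the bootstrap is consistent in the Kolmogorov metric, and the coverage tends to $1-\alpha$ with or without the widening.
\item[(ii)] If $\mathcal K\subset\M$ is compact and all its elements satisfy $\Hyp2$, then
\[
\liminf_n\inf_{\theta\in\mathcal K}\PP_\theta(c^\top\beta\in\mathcal I_n)\ge1-\alpha .
\]
\end{enumerate}
\end{The}

\section{Discussion}

When the noise is independent of the covariates and of the group, the number of groups does not limit the number of coefficients that can be estimated. What matters is how the distribution of the covariates changes between groups. The estimator \eqref{est} uses these changes optimally without estimating a density or performing a deconvolution.

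The independence assumption in \eqref{model} is essential for these gains. The moment estimator remains valid if only $\E(\epsilon\mid G)=0$, and ours need not. Our results are also asymptotic. We have not studied small samples, the practical choice of $\rho_n$, or inference on $\sigma_\epsilon^2$, and bootstrap consistency is proved in probability rather than almost surely.

Two theoretical questions remain. One is the minimax variance when $\Hyp3$ fails, which requires both heavy tails and a common zero of the characteristic functions; our estimator and intervals remain valid in that case. The other is optimal inference near laws that violate $\Hyp2$, for instance near $b=0$ when $K\le d$.

\appendix

\section{Classical results used in the proofs}

\begin{The}[Lindeberg's theorem and the bootstrap]\label{A:lind}
For each $n$, let $Z_{n,1},\dots,Z_{n,n}$ be i.i.d.\ and centered. Suppose that $\E Z_{n,1}^2\to\kappa^2<\infty$ and that $\E[Z_{n,1}^2\mathbf 1\{|Z_{n,1}|>\delta\sqrt n\}]\to0$ for all $\delta>0$. Then $\sqrt n\,\bar Z_n\rightsquigarrow\N(0,\kappa^2)$, and the conditional law of $\sqrt n(\bar Z_n^*-\bar Z_n)$ converges weakly to the same limit in probability.
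\end{The}

The second assertion is the first one applied conditionally. Indeed, by truncation, the empirical variance tends to $\kappa^2$ and $\max_i|Z_{n,i}|/\sqrt n$ tends to $0$ in probability.

We abbreviate ``differentiable in quadratic mean at $\tau=0$'' to DQM.

\begin{The}[{\citealp[Lemma 25.34]{vdV}}]\label{A:loss}
If a family of laws of $(X,Y)$ is DQM with score $r(X,Y)$, then the family of laws of $Y$ is DQM with score $\E[r(X,Y)\mid Y]$.
\end{The}

\begin{The}[Local asymptotic minimax theorem]\label{A:lam}
Consider finitely many independent samples, of sizes $n_s\sim\lambda_sn$, from DQM families $(R_{s,\tau})$ with Fisher informations $i_s$. Suppose that $\sum_s\lambda_si_s\le I$ with $I>0$, and let $\vartheta(\tau)$ be differentiable at $0$. For every neighborhood $U$ of $0$, every loss $\ell$ and all estimators $T_n$,
\[
\liminf_n\sup_{\tau\in U}\E_\tau\,\ell\big(\sqrt n(T_n-\vartheta(\tau))\big)\ge\int\ell\,d\N\big(0,\vartheta'(0)^2/I\big).
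\]
\end{The}

When $\sum_s\lambda_si_s=I$, this follows from local asymptotic normality and \citet[Theorem 3.11.5]{vdVW}. The general case reduces to this one by adjoining an independent Gaussian location sample.

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Let $\Delta_j(a)$ be the difference between the $j$th cumulants of $a^\top X$ in groups 2 and 1. It is a homogeneous polynomial of degree $j$. By Taylor expansion at $t=0$, a failure of $\Hyp2$ at some $b\ne0$ implies that one of the following systems has a solution:
\begin{enumerate}
\item $\Delta_j(a)=\Delta_j(b)$ for $j\le2d$, with $a\neq\pm b$ and $|a|^2+|b|^2=1$;
\item $\Delta_j(b)=0$ for odd $j\le 2d$, with $|b|=1$ (the case $a=-b$);
\item $w^\top\nabla\Delta_j(b)=0$ for $j\le2d$, with $|b|=|w|=1$.
\end{enumerate}
The normalizations are allowed by homogeneity. We now count dimensions, as in Whitney's embedding theorem. The unknowns range over manifolds of dimensions $2d-1$, $d-1$ and $2d-2$. For fixed unknowns, each equation is a nonzero linear condition on $\Delta_j$, as one sees by taking $\Delta_j(a)=(x^\top a)^j$ for a generic $x$. The systems thus define smoothly varying subspaces of codimensions $2d$, $d$ and $2d$ in the space of all $\Delta=(\Delta_1,\dots,\Delta_{2d})$. In each case the union of these subspaces is the smooth image of a manifold of smaller dimension than that space, so it is a null set. Finally, $\Delta$ is a surjective linear function of the cumulants, and moments and cumulants are polynomial functions of each other. The corresponding set of moment vectors is therefore null.
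\end{proof}

\subsection{Limit theorems and the bootstrap}

In this subsection the data are drawn under a sequence $\theta_n\to\theta$ in $\M$, where $\theta$ satisfies $\Hyp2$. The regression vector of $\theta_n$ is $\beta^{(n)}$. Other quantities computed under $\theta_n$ carry an index $n$, and $\Sigma_n$ uses $n_s/n$ in place of $\lambda_s$. Convergence in $W_2$ allows us to couple the variables so that they converge in $L^2$. Hence $g_n\to g$ pointwise, $D_n\to D$ and $\Sigma_n\to\Sigma$ in operator norm, and $|z|^2$ is uniformly integrable under the laws $R_{s,n}$.

Fix $c\in\R^{d+1}$. For large $n$, let $u_n$ minimize $\ip{u}{(\Sigma_n+\rho_n)u}$ subject to $D_n^*u=c$. Let $h_{s,n}$ be the functions \eqref{hY}--\eqref{hX} for $u_n$ and $\theta_n$, and put
\[
\sigma_n^2=\ip{u_n}{\Sigma_nu_n},\qquad\bar\sigma_n^2=\sigma_n^2+\rho_n .
\]
Any $u$ with $D^*u=c$ is the limit of the vectors $u+D_n(D_n^*D_n)^{-1}(c-D_n^*u)$, which satisfy the constraint. By \eqref{V}, it follows that
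\begin{equation}\label{un}
\limsup_n\sigma_n^2\le c^\top Vc,\qquad\|u_n\|=O(\rho_n^{-1/2}).
\end{equation}
If $\theta_n\equiv\theta$, then also $\sigma_n^2\ge\min_s(n\lambda_s/n_s)\,c^\top Vc$, so that $\sigma_n^2\to c^\top Vc$.

\begin{Lem}\label{lem:exp}
We have
\[
\sqrt n\,c^\top(\wh\beta-\beta^{(n)})=-\sqrt n\sum_s\int h_{s,n}\,d(\wh R_s-R_{s,n})+o_P(\sqrt{\rho_n}).
\]
The same holds, in joint probability, with $\beta^*$ and the bootstrap empirical laws in place of $\wh\beta$ and $\wh R_s$.
\end{Lem}

\begin{proof}
We use only that the $\wh R_s$ are independent random probability measures with means $R_{s,n}$, and that
\begin{equation}\label{basic}
\E\Big\|\int\xi\,d(\wh R_s-R_{s,n})\Big\|^2\le\frac2{n_s}\int\|\xi\|^2dR_{s,n}
\end{equation}
for every function $\xi$ with values in a Hilbert space. The bootstrap empirical laws share these properties.

\emph{Step 1: the preliminary estimator.} The map $\wh g$ and its derivative $\partial\wh g$ are Lipschitz, with constants bounded by a multiple of $1+\sum_s\int|z|^2d\wh R_s=O_P(1)$. By \eqref{basic}, $\wh g(\gamma)\to g(\gamma)$ in probability for each $\gamma$, hence uniformly on compact sets. Again by \eqref{basic}, $\wh g(\beta^{(n)})$ and $\partial\wh g(\beta^{(n)})-D_n$ are $O_P(n^{-1/2})$.

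Comparing the values of \eqref{prelim} at $\wt\beta$ and $\beta^{(n)}$ gives $\wt\beta=O_P(1)$ and $\wh g(\wt\beta)=O_P(n^{-1/2})$. Since $\beta$ is the only zero of the continuous map $g$, we obtain $\wt\beta\to\beta$ in probability. A Taylor expansion at $\beta^{(n)}$ and the injectivity of $D$ then give
\[
\wt\beta-\beta^{(n)}=O_P(n^{-1/2}),\qquad\wh D-D_n=O_P(n^{-1/2}).
\]

\emph{Step 2: the covariance operator.} Under $\theta_n$, write $h_s^u(z)=\ip{u}{\xi_s(z)}$. The real coordinate of $\xi_s(z)$ is $O(|z|)$, and its remaining part $\xi_s^\circ(z)$ is bounded. By Step 1 and \eqref{basic}, the plug-in version of $\xi_s(z)$ differs from it by at most $O_P(n^{-1/2})(1+|z|)$, uniformly in $z$. This changes the empirical covariance operator by $O_P(n^{-1/2})$. Applying \eqref{basic} to $\xi_s$ and to $\xi_s^\circ\otimes\xi_s$, in Hilbert--Schmidt norm, we get $\|\wh\Sigma\|=O_P(1)$ and
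\begin{equation}\label{cov}
\sup\big\{|\ip{u'}{(\wh\Sigma-\Sigma_n)u}|:\ \|u\|\le1,\ \|u'\|\le1,\ u_0'=0\big\}=O_P(n^{-1/2}).
\end{equation}
The restriction $u_0'=0$ is the reason why second moments suffice.

\emph{Step 3: the weights.} Put $M=\Sigma_n+\rho_n$ and $\wh M=\wh\Sigma+\rho_n$. Let $\wh u$ minimize $\ip{u}{\wh Mu}$ subject to $\wh D^*u=c$, so that $c^\top\wh\beta=c^\top\wt\beta-\ip{\wh u}{\wh g(\wt\beta)}$. Comparison with $\wh D(\wh D^*\wh D)^{-1}c$ shows that $\ip{\wh u}{\wh M\wh u}=O_P(1)$. Thus $\wh u=O_P(\rho_n^{-1/2})$ and $\wh M\wh u=O_P(1)$. The Lagrange conditions say that $Mu_n$ lies in the range of $D_n$ and that $\wh M\wh u=\wh D\Lambda$ for some vector $\Lambda$, which is therefore $O_P(1)$.

Let $r=D_n(D_n^*D_n)^{-1}(\wh D-D_n)^*\wh u=O_P((n\rho_n)^{-1/2})$ and $u'=\wh u+r-u_n$. Then $D_n^*u'=0$, and in particular $u_0'=0$. By \eqref{cov},
\[
\rho_n\|u'\|^2\le\ip{u'}{Mu'}=\ip{u'}{(\Sigma_n-\wh\Sigma)\wh u+(\wh D-D_n)\Lambda+Mr}\le\|u'\|\,O_P\big((n\rho_n)^{-1/2}\big).
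\]
Hence $\wh u-u_n=O_P(n^{-1/2}\rho_n^{-3/2})$.

\emph{Step 4: the expansion.} Since $\wh D^*\wh u=c$ and $\partial\wh g$ is Lipschitz,
\[
c^\top(\wh\beta-\beta^{(n)})=-\ip{\wh u}{\wh g(\wt\beta)-\wh D(\wt\beta-\beta^{(n)})}=-\ip{\wh u}{\wh g(\beta^{(n)})}+O_P(n^{-1}\rho_n^{-1/2}).
\]
Moreover $\wh g(\beta^{(n)})=\sum_s\int\xi_s\,d(\wh R_s-R_{s,n})+O_P(n^{-1})$, because the remainder consists of products of errors from two independent samples. Replacing $\wh u$ by $u_n$ gives the stated expansion with remainder $O_P(n^{-1/2}\rho_n^{-3/2})$. This is $o_P(\sqrt{\rho_n})$ since $n\rho_n^4\to\infty$.
\end{proof}

\begin{Lem}\label{lem:normal}
Along any subsequence on which $\sigma_n/\bar\sigma_n\to\kappa\in[0,1]$, we have $\sqrt n\,c^\top(\wh\beta-\beta^{(n)})/\bar\sigma_n\rightsquigarrow\N(0,\kappa^2)$. The conditional law of $\sqrt n\,c^\top(\beta^*-\wh\beta)/\bar\sigma_n$ converges weakly to the same limit in probability.
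\end{Lem}

\begin{proof}
We apply Theorem~\ref{A:lind} to each sample, along further subsequences on which the variances converge. By Lemma~\ref{lem:exp} and independence, it is enough to check Lindeberg's condition for the centered versions of $h_{s,n}/\bar\sigma_n$.

The real coordinate of $u_n$ is $-c_0$. If $c_0=0$, then \eqref{un} shows that these functions are uniformly $O(\rho_n^{-1})=o(\sqrt n)$, which suffices.

Suppose that $c_0\ne0$. By antisymmetry of $(u_{kl})$, for any element of $\M$ and any $u$,
\[
\sum_k\E_k\,h^u_{Y,k}(\beta_0+b^\top X+e)=u_0e+\text{constant},\qquad e\in\R .
\]
Hence $\sum_k\Cov(h^u_{Y,k}(Y),\epsilon\mid G=k)=u_0\sigma_\epsilon^2$. By the Cauchy--Schwarz inequality, $\sigma_n$ is bounded away from $0$. The centered version of $h_{s,n}(z)$ is bounded by $C|z|+C\rho_n^{-1/2}$. For large $n$, it is thus bounded by $2C|z|$ wherever its modulus exceeds $\delta\sqrt n$. Uniform integrability of $|z|^2$ gives the condition.
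\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt} and of Theorem \ref{th:opt}(i)]
By Lemma~\ref{lem:normal}, $\sqrt n\,c^\top(\wh\beta-\beta^{(n)})\rightsquigarrow\N(0,\sigma^2)$ along any subsequence on which $\sigma_n\to\sigma$. Taking $\theta_n\equiv\theta$ and using the Cram\'er--Wold device proves Theorem~\ref{th:clt}. For any $\theta_n\to\theta$, \eqref{un} gives
\[
\limsup_n\E_{\theta_n}\ell\big(\sqrt n\,c^\top(\wh\beta-\beta^{(n)})\big)\le\E\,\ell(Z).
\]
If Theorem~\ref{th:opt}(i) were false, a diagonal choice would produce a sequence $\theta_n\to\theta$ violating this bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:boot}]
Part (i) follows from Lemma~\ref{lem:normal} with $\theta_n\equiv\theta$, since $\sigma_n^2$ and $\bar\sigma_n^2$ both tend to $c^\top Vc$.

For (ii), by compactness it is enough to consider subsequences along which $\theta_n\to\theta\in\mathcal K$ and $\sigma_n/\bar\sigma_n\to\kappa$. Then $\sqrt n(q_x^*-c^\top\wh\beta)/\bar\sigma_n\to\kappa z_x$ in probability, and $\sqrt{\rho_n}/\bar\sigma_n\to\sqrt{1-\kappa^2}$. With $Z_0$ standard Gaussian, the coverage tends to
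\[
\PP\big(\kappa|Z_0|\le\kappa z_{1-\alpha/2}+\sqrt{1-\kappa^2}\big)\ge1-\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
To an estimating equation we attach the pair formed by its influence functions, taken modulo constants, and its gradient at $\beta$. Let $\mathcal G$ be the closure, in $\prod_sL^2(R_s)\times\R^{d+1}$, of the space of pairs $((h_s^u)_s,D^*u)$, $u\in\HH$. By \eqref{V} and continuity, $\sum_s\lambda_s^{-1}\Var(h_s)\ge c^\top Vc$ for all $(h,c)\in\mathcal G$. The equation $c^\top Am$ has gradient $c$. It is therefore enough to show that the pair attached to each entry of $m$ belongs to $\mathcal G$.

For small $t$, let $\Xi_k(t)$ be the complex pair with the function $e^{ity}/\psi_k(t)$ in sample $(Y,k)$, the function $-e^{itb^\top x}/\varphi_k(tb)$ in sample $(X,k)$, zero in the other samples, and gradient $(0,-t\nabla\log\varphi_k(tb))$. The pair attached to $g(\cdot)_{kl}(t)$ is
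\[
\psi_k(t)\varphi_l(tb)\,\big(\Xi_k(t)-\Xi_l(t)\big).
\]
Letting $u_{kl}$ concentrate at $t$ shows that the real and imaginary parts of $\Xi_k(t)-\Xi_l(t)$ lie in $\mathcal G$.

As $t\to0$, dominated convergence gives $\Xi_k(t)=it\,\Xi_k^{(1)}+o(t)$, where $\Xi_k^{(1)}$ is attached to the $k$th mean equation, without its intercept. Under fourth moments it gives $\Xi_k(t)=it\,\Xi_k^{(1)}-\frac12t^2\,\Xi_k^{(2)}+o(t^2)$, where $\Xi_k^{(2)}$ is attached to the $k$th variance equation. Thus $\mathcal G$ contains all differences between groups of these equations. The choice $u=(1,0)$ gives the average of the mean equations, and hence each of them.
\end{proof}

\subsection{The lower bound}

Write $\F f(t)=\int e^{ity}f(y)\,dy$ and $J(f)=\int f'^2/f$. We call \emph{kernel} a probability density $\eta$ that is the square of a real even function with Fourier transform in $C_c^\infty$. A kernel is an even Schwartz function, $J(\eta)$ is finite, and $\F\eta$ has compact support. By rescaling, either the variance of $\eta$ or the support of $\F\eta$ can be made as small as we wish.

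The next lemma shows that a perturbation which respects the linearized cross relations can be realized inside the model, at a nearby law and with almost no additional Fisher information. The required perturbation of the noise is found by deconvolution and may be very large. It becomes admissible once the noise law is given a small extra component adapted to it.

\begin{Lem}\label{lem:path}
Let $\theta\in\M$, $v=(v_0,w)\in\R^{d+1}$ and $0\le I<\infty$ satisfy
\begin{equation}\label{info}
\ip{u}{Dv}^2\le I\,\ip{u}{\Sigma u}\qquad\text{for all }u\in\HH .
\end{equation}
Assume either $\Hyp3$, or that $Dv=0$ and the functions $\varphi_k(tb)$ have no common zero in the support of $\psi_0$. Then, for every $\delta>0$, there is a path $\tau\mapsto\theta(\tau)$ in $\M$, continuous at $0$, such that:
\begin{enumerate}
\item[(a)] $\dist(\theta(0),\theta)<\delta$;
\item[(b)] its regression vector is $\beta+\tau v'+o(\tau)$, with $|v'-v|<\delta$;
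\item[(c)] its $2K$ sampling laws are DQM, with $\sum_s\lambda_si_s\le I+\delta$.
\end{enumerate}
\end{Lem}

\begin{proof}
We abbreviate $\varphi_k(tb)$ to $\phi_k(t)$.

\emph{Step 1: target scores.} By \eqref{info}, the linear form $(h_s^u)_s\mapsto-\ip{u}{Dv}$ is well defined modulo constants, and has norm at most $\sqrt I$ for the norm in \eqref{Sigma}. The Riesz theorem gives centered functions $r_s\in L^2(R_s)$ with
\begin{equation}\label{riesz}
\sum_s\int h_s^ur_s\,dR_s+\ip{u}{Dv}=0\quad\text{for all }u,\qquad\sum_s\lambda_s\int r_s^2\,dR_s\le I .
\end{equation}
If $Dv=0$ we take $r_s=0$. Put $p_k=r_{X,k}$, $q_k=r_{Y,k}$ and
\[
\dot\psi_k(t)=\E_k[q_k(Y)e^{itY}],\qquad
\dot\phi_k(t)=\E_k[(p_k(X)+it\,w^\top X)e^{itb^\top X}],\qquad
e_k=\dot\psi_k-\psi_0\dot\phi_k .
\]
The coordinate $(k,l)$ of the identity in \eqref{riesz} reads $\dot\psi_k\phi_l+\psi_k\dot\phi_l=\dot\psi_l\phi_k+\psi_l\dot\phi_k$. It holds for all $t$ by continuity. Substituting $\psi_k=\psi_0\phi_k$, and writing out the real coordinate too, we get
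\begin{equation}\label{lin}
e_k\phi_l=e_l\phi_k,\qquad\frac1K\sum_k\E_k\big[Yq_k(Y)-b^\top X\,p_k(X)-w^\top X\big]=v_0 .
\end{equation}
These relations are preserved by translating the responses, so we now take $\beta_0=0$.

Fix a kernel $\eta$ with small variance, and put $f_1=\eta*F$. Define
\[
A_kf(y)=\E_kf(y-b^\top X),\qquad
B_kf(y)=\E_k\big[p_k(X)f(y-b^\top X)-w^\top X\,f'(y-b^\top X)\big],
\]
and $E_k=\eta*(q_kQ_k)-B_kf_1$. Then $\F E_k=e_k\,\F\eta$. By the Cauchy--Schwarz inequality, $E_k$ belongs to the convolution algebra $\mathcal A=L^1((1+|y|)\,dy)$. Let $S$ be the union of the supports of the $\F E_k$. It is compact and symmetric.

\emph{Step 2: removing common zeros.} We construct laws $\wt P_k$ with finite second moments that have the following property. For every $\delta_1\in(0,1)$, let $P_k^0=(1-\delta_1)P_k+\delta_1\wt P_k$, and let $\phi_k^0$ be the characteristic function of $b^\top X$ under $P_k^0$. Then
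\begin{equation}\label{nozero}
e_k\phi_l^0=e_l\phi_k^0\ \text{ on }\R,\qquad\sum_k|\phi_k^0|^2>0\ \text{ on }S .
\end{equation}
If the $\phi_k$ have no common zero in $S$, take $\wt P_k=P_k$. This covers the second alternative in $\Hyp3$. It also covers the second case of the lemma, where $e_k=-\psi_0\dot\phi_k$ and $S$ lies in the support of $\psi_0$.

Otherwise $b\ne0$, and the $\phi_k$ are real analytic because of the exponential moment. Their common zeros in $S$ are finitely many nonzero points $\pm t_j$. Let $d_j$ be the smallest order of vanishing of the $\phi_k$ at $t_j$, and put $\Pi(t)=\prod_j(t^2-t_j^2)^{d_j}$. The functions $\wt\phi_k=\phi_k/\Pi$ are analytic, have no common zero in $S$, and satisfy $e_k\wt\phi_l=e_l\wt\phi_k$ by continuity.

Take a real even $\chi\in C_c^\infty$ equal to $1$ on $S$, and define $\zeta_k$ by $\F\zeta_k(t)=it\chi(t)\wt\phi_k(t)$. This is a real Schwartz function with integral $0$. Let $m_0$ be the density proportional to $(1+y^2)^{-3}$. Since $A_km_0$ is bounded below by a positive multiple of $m_0$, the function $A_km_0+\kappa_0\zeta_k$ is a density with finite variance for a small enough $\kappa_0>0$, common to all $k$. Let $\wt P_k$ be its image under $y\mapsto yb/|b|^2$. Then
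\[
\phi_k^0(t)=\Big[\big(1-\delta_1+\delta_1\F m_0(t)\big)\Pi(t)+i\,\delta_1\kappa_0t\chi(t)\Big]\wt\phi_k(t).
\]
The bracket does not depend on $k$. It equals $\Pi(0)\ne0$ at $t=0$, and its imaginary part is nonzero on $S\setminus\{0\}$. This proves \eqref{nozero}.

\emph{Step 3: deconvolution.} We divide Fourier transforms, as in Wiener's Tauberian theorem. Take a real even $\chi_1\in C_c^\infty$, equal to $1$ on $S$ and supported where $\sum_l|\phi_l^0|^2>0$. Define real functions $\omega_k$ and $\nu$ by
\[
\F\omega_k=\frac{\chi_1\,\overline{\phi_k^0}}{\sum_l|\phi_l^0|^2},\qquad\nu=\sum_k\omega_k*E_k .
\]
Since $\F\omega_k\in C_c^2$, Plancherel's theorem gives $\int(1+|y|)^4\omega_k^2<\infty$. Hence $\omega_k\in\mathcal A$ by the Cauchy--Schwarz inequality, and $\nu\in\mathcal A$. By \eqref{nozero}, $\phi_k^0\,\F\nu=e_k\,\F\eta$ for every $k$, that is,
\begin{equation}\label{deconv}
\int\nu(y-b^\top x)\,dP_k^0(x)=E_k(y).
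\end{equation}
The value and the derivative of the Fourier transforms at $0$ give $\int\nu=e_k(0)=0$ and $\int y\nu(y)\,dy=-ie_k'(0)$. Averaging over $k$ and using \eqref{lin}, we find $\int y\nu(y)\,dy=v_0$.

\emph{Step 4: a noise law adapted to $\nu$.} As $\F\nu$ has compact support, $\nu=\nu*\zeta$ for some Schwartz function $\zeta$. Therefore $|\nu|\le C\,|\nu|*m_0$. Put
\[
\bar\nu(y)=(|\nu|*m_0)(y)+(|\nu|*m_0)(-y)+m_0(y).
\]
This function is positive and even, belongs to $\mathcal A$, and satisfies $|\bar\nu'|\le3\bar\nu$ because $|m_0'|\le3m_0$. Let $f_2$ be the density proportional to $\bar\nu(y)(1+y^2)^{-1/2}$. It is centered, and
\[
\int y^2f_2(y)\,dy<\infty,\qquad\int\nu^2/f_2<\infty,\qquad|f_2'|\le4f_2 .
\]
For $\delta_2\in(0,1)$, put
\[
f_0=(1-\delta_2)f_1+\delta_2f_2,\quad\kappa=(1-\delta_1)(1-\delta_2),\quad r=\frac{\kappa\nu}{f_0},\quad p_k^0=(1-\delta_1)\,p_k\frac{dP_k}{dP_k^0}.
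\]
The functions $r$ and $p_k^0$ are centered and square integrable under $f_0$ and $P_k^0$. Since $(1-\delta_1)\,dP_k/dP_k^0\le1$, and since Fisher information is convex,
\begin{equation}\label{iX}
\int(p_k^0)^2dP_k^0\le\E_k\,p_k(X)^2,\qquad J(f_0)\le J(\eta)+16 .
\end{equation}

\emph{Step 5: the path.} Let $P_{k,\tau}$ be the law proportional to $(1+\tanh(\tau p_k^0))P_k^0$, and let $f^\tau$ be the density proportional to $(1+\tanh(\tau r))f_0$. The element $\theta(\tau)$ has covariate laws $P_{k,\tau}$ and slope $b+\tau w$. Its intercept is the mean of $f^\tau$, and its noise law is $f^\tau$ recentered. By dominated convergence, the normalizing constants are $1+o(\tau)$, the path is continuous at $0$, and the intercept is $\tau\kappa v_0+o(\tau)$. Thus $v'=(\kappa v_0,w)$.

The families $P_{k,\tau}$ and $f^\tau$ are DQM with scores $p_k^0$ and $r$, because $\sqrt{1+\tanh}$ is Lipschitz. The function $\sqrt{f_0}$ has a derivative in $L^2$. Hence, for every real $z$,
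\[
\tau^{-1}\Big(\sqrt{f^\tau(\cdot-\tau z)}-\sqrt{f_0}\Big)\to\tfrac12\big(r-zf_0'/f_0\big)\sqrt{f_0}\quad\text{in }L^2(\R),
\]
and the norm of the left side is at most $C(1+|z|)$. Take $z=w^\top x$ and integrate in $x$. Dominated convergence shows that the law of $(X,Y)$ in group $k$ is DQM, with score
\[
p_k^0(X)+r(\epsilon)-w^\top X\,f_0'(\epsilon)/f_0(\epsilon).
\]
By Theorem~\ref{A:loss}, the law of $Y$ is DQM. Its density at $\tau=0$ is
\[
\kappa\,(\eta*Q_k)(y)+(1-\delta_1)\delta_2\,A_kf_2(y)+\delta_1\int f_0(y-b^\top x)\,d\wt P_k(x).
\]
By \eqref{deconv} and the identity $B_kf_1+E_k=\eta*(q_kQ_k)$, the product of this density and the score is
\[
\kappa\,(\eta*(q_kQ_k))(y)+(1-\delta_1)\delta_2\,B_kf_2(y)-\delta_1\int w^\top x\,f_0'(y-b^\top x)\,d\wt P_k(x).
\]
We use $(\sum_jx_j)^2/\sum_jy_j\le\sum_jx_j^2/y_j$, and then the Cauchy--Schwarz inequality in each of the three terms. With \eqref{iX}, this gives
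\begin{equation}\label{iY}
i_{Y,k}\le\E_k\,q_k(Y)^2+\delta_2\,\E_k\big(|p_k(X)|+4|w^\top X|\big)^2+\delta_1\big(J(\eta)+16\big)\int(w^\top x)^2d\wt P_k(x).
\end{equation}
Finally,
\[
W_2^2(f_1,F)\le\int y^2\eta(y)\,dy,\quad W_2^2(P_k^0,P_k)\le\delta_1W_2^2(\wt P_k,P_k),\quad W_2^2(f_0,f_1)\le\delta_2W_2^2(f_2,f_1).
\]
The laws $\wt P_k$ do not depend on $\delta_1$ or $\delta_2$, and $f_2$ does not depend on $\delta_2$. We choose first $\eta$, then $\delta_1$, then $\delta_2$. This gives (a) and (b), and (c) follows from \eqref{riesz}, \eqref{iX} and \eqref{iY}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:opt}(ii)]
There is nothing to prove if $c^\top Vc=0$. Otherwise put $v=Vc/(c^\top Vc)$, so that $c^\top v=1$. For any $u\in\HH$, the Cauchy--Schwarz inequality and \eqref{V} give
\[
\ip{u}{Dv}^2=\frac{\big((D^*u)^\top Vc\big)^2}{(c^\top Vc)^2}\le\frac{(D^*u)^\top V(D^*u)}{c^\top Vc}\le\frac{\ip{u}{\Sigma u}}{c^\top Vc}.
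\]
Thus \eqref{info} holds with $I=1/(c^\top Vc)$. Apply Lemma~\ref{lem:path} with some $\delta'<\delta$. For small $\tau$ the path stays within distance $\delta$ of $\theta$, so Theorem~\ref{A:lam} yields
\[
\liminf_n\mathcal R_n(T_n,\delta)\ge\int\ell\,d\N\Big(0,\frac{(c^\top v')^2}{I+\delta'}\Big).
\]
Letting $\delta'\to0$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:classical}]
By Theorems~\ref{th:opt}(i) and~\ref{A:lam}, no DQM submodel that is continuous at $\theta$ has an information bound larger than $c^\top Vc$. For the converse, take $v$ as in the previous proof. Repeat the proof of Lemma~\ref{lem:path} with $P_k^0=P_k$, $p_k^0=p_k$, $f_0=f$ and $\kappa=1$, so that $\theta(0)=\theta$. We must check that $\nu/f\in L^2(f)$, and bound $i_{Y,k}$.

Let $\mathcal L=L^2((1+|y|)^p\,dy)$. The moment assumption gives $A_kf\asymp(1+|y|)^{-p}$. Hence $q_kA_kf\in\mathcal L$, and $B_kf\in\mathcal L$ because $\int(B_kf)^2/A_kf<\infty$. Also $E_k=\eta*(q_kA_kf-B_kf)$. Since $\F\omega_k\in C_c^{\lfloor p\rfloor}$ and $2\lfloor p\rfloor-p>1$, we have $\int(1+|y|)^{p/2}|\omega_k|<\infty$. Convolution with $\omega_k$ is therefore bounded on $\mathcal L$, and $\nu\in\mathcal L$, as required.

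The score of $Y$ is $(B_kf+E_k)/A_kf$. When the scale of $\eta$ tends to $0$, $B_kf+E_k\to q_kA_kf$ in $\mathcal L$. Thus $i_{Y,k}\to\E_k\,q_k(Y)^2$, and \eqref{riesz} concludes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Let $[-t_0,t_0]$ be an interval on which the identity that violates $\Hyp2$ holds and no $\varphi_k(tb)$ vanishes. Let $\eta$ be a kernel with $\F\eta$ supported in this interval.

(i) Let $a\ne b$ violate $\Hyp2$(a). Take independent variables $U\sim\eta$ and $X'\sim P_1$. Consider a first model with slope $b$, intercept $\beta_0$ and noise distributed as $U+a^\top(X'-\mu_X^1)$. Consider a second one with slope $a$, intercept $\beta_0+(b-a)^\top\mu_X^1$ and noise distributed as $U+b^\top(X'-\mu_X^1)$. They have the same laws $Q_k$, because for all $t$
\[
\F\eta(t)\,\varphi_k(tb)\varphi_1(ta)=\F\eta(t)\,\varphi_k(ta)\varphi_1(tb).
\]

(ii) Let $w\ne0$ violate $\Hyp2$(b). Take the noise density $\eta$, $v=(-K^{-1}\sum_kw^\top\mu_X^k,\,w)$ and $c=(0,w)$. Then $Dv=0$ and $c^\top v>0$, so the second case of Lemma~\ref{lem:path} applies with $I=0$. Theorem~\ref{A:lam} bounds the risk from below by that of a Gaussian variable with arbitrarily large variance. It remains to choose a loss $\ell\le1$ that vanishes on $[-C,C]$ and equals $1$ outside $[-2C,2C]$.
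\end{proof}

\subsection{Simple linear regression}

\begin{proof}[Proof of Lemma \ref{lem:d1}]
Let $N(h)$ be the numerator in the definition of $N_*$, and let $\phi^\circ$ be the characteristic function of $bX^\circ$. In \eqref{V} with $c=(0,1)$, we must have $u_0=0$. For such $u$, \eqref{hY} and \eqref{hX} become
\[
h_{Y,k}^u(y)=H_k(y-b\mu_k),\qquad h^u_{X,k}(x)=-\E H_k\big(\beta_0+b(x-\mu_k)+\epsilon\big),
\]
where
\[
H_k(y)=\re\sum_l\int\overline{u_{kl}(t)}\,e^{itb(\mu_k+\mu_l)}\phi^\circ(t)\,e^{ity}\,d\pi(t).
\]
The $H_k$ belong to $C_b^1$, and their sum is zero by antisymmetry. With $d_k=\E H_k'(Y^\circ)$, we obtain
\[
\ip{u}{\Sigma u}=\sum_kN(H_k),\qquad(D^*u)_1=-\sum_k\E\big[(X^\circ+\mu_k)H_k'(Y^\circ)\big]=-\sum_k(\mu_k-\bar\mu)d_k .
\]
If $(D^*u)_1=1$, then $\sum_kd_k^2\ge1/S_\mu$, and hence $\ip{u}{\Sigma u}\ge N_*/S_\mu$.

Conversely, let $h(y)=\re\int\omega(t)e^{ity}d\pi(t)$, with $\omega$ continuous and compactly supported. The choice
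\[
\overline{u_{kl}(t)}=\frac{(\mu_k-\mu_l)\,\omega(t)}{K\,e^{itb(\mu_k+\mu_l)}\phi^\circ(t)}
\]
gives $H_k=(\mu_k-\bar\mu)h$. After normalization, $c^\top Vc\le N(h)/\big(S_\mu(\E h'(Y^\circ))^2\big)$. This bound extends to all $h\in C_b^1$ by smooth truncation, convolution with kernels and dominated convergence.

The bounds on $N_*$ follow from $\Var h(Y^\circ)\le N(h)\le2\Var h(Y^\circ)$. In the Gaussian case, integration by parts gives $\Cov(h(Y^\circ),Y^\circ)=\sigma_Y^2\,\E h'(Y^\circ)$ and $\Cov(h(Y^\circ),X^\circ)=b\sigma_X^2\,\E h'(Y^\circ)$. The Cauchy--Schwarz inequality then yields $N_*\ge\sigma_Y^2+b^2\sigma_X^2$, and truncations of $h(y)=y$ give equality.
\end{proof}

\end{document}
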